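# What Regret Matching Leads to Against Sophisticated Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cahn [2004] shows that the regrets of a player who uses the regret-matching procedure of Hart and Mas-Colell [2000] vanish if his opponents are "not too sophisticated," and that otherwise they need not vanish. Here we determine what the procedure guarantees when nothing is assumed about the opponents. Under an irreducibility condition on the player's payoffs, the empirical distribution of play always converges to an explicit, generally nonconvex, set. It is defined by two requirements: the areas under the regret curves can be made to form a circulation, and the nonnegative regrets contain a spanning tree. The set is exact. Opponents who see the current action can force all of it, and opponents who see only past actions can force all of it up to an error that vanishes as the inertia parameter grows. We also show that, for large inertia, an infinitely patient opponent may gain by keeping the empirical distribution from converging. This is possible when the player has three actions, but not when he has two.

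## 1. Introduction

Consider a finite game that is played repeatedly, and single out one of its players. Let $S$ be his set of actions, with $m:=|S|\ge2$. Let $B$ be the set of action combinations of the other players (the *opponents*), and let $u:S\times B\to\mathbb R$ be his payoff function. The actions in period $t$ are $(s_t,b_t)$, the history up to $t$ is $h_t$, and its empirical distribution is $z_t\in\Delta(S\times B)$. Payoff functions are extended linearly, and the norm $|\cdot|$ of a vector is the $l_1$-norm.

### 1.1. Regrets

For $y\in\mathbb R^B$ and $j,k\in S$ put
$$d_{jk}(y):=\sum_{b}y(b)\,[u(k,b)-u(j,b)],\qquad r_{jk}(y):=[d_{jk}(y)]_+ .$$
Write $z^j$ for row $j$ of an array $z$ on $S\times B$. The player's regret from $j$ to $k$ at time $t$ is $R_t(j,k):=r_{jk}(z_t^j)$. A regret matcher leaves his current action $j$ for $k$ with probability proportional to this regret. Hart and Mas-Colell [2000] (henceforth [**HM**]) prove that when everybody plays this way, all regrets vanish and $z_t$ approaches the set of correlated equilibria.

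### 1.2. Sophisticated Opponents

A regret matcher's last action is a good forecast of his next one, so he can be exploited (see [HM, Section 4(d)]). Cahn [2004] proves that his regrets still vanish if any single action of his has an asymptotically negligible effect on the opponents. Cahn's Example 3.3 shows that this conclusion can fail otherwise. Neither paper says what replaces it. We therefore ask: *which outcomes can sophisticated opponents force on a regret matcher, and which are beyond their reach?*

Such questions have been studied for other learners. Deng, Schneider and Sivan [2019] show that a learner without swap regret holds his opponent to the Stackelberg value, and they describe optimal play against mean-based learners by a control problem. Mansour, Mohri, Schneider and Sivan [2022] show that a learner with swap regret is exploitable in some game. Arunachaleswaran, Collina and Schneider [2024] call the convex closure of the implementable distributions the *asymptotic menu*, and determine it for learners without swap regret. These results do not give the outcomes of the present procedure, whose weakness lies in the serial correlation of its realized actions.

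In Section 3 we answer the question. In Section 4 we treat an opponent who cares about the lower limit of his average payoff. In Section 5 we extend the answer to other procedures of the kind considered by Cahn.

Three ideas are borrowed. Reading regrets as probability flows goes back to [HM]. The combination of flow balance with a tree of last exits comes from the enumeration of Euler tours (van Aardenne-Ehrenfest and de Bruijn [1951]). Attaching a list of instructions to each state, and comparing how far the lists are read, is the method of Diaconis and Fulton [1991]; see also the least action principle in Bond and Levine [2016].

## 2. Preliminaries

### 2.1. The Procedure and the Opponents

Let $U:=\max_{j,k,b}|u(k,b)-u(j,b)|$, so that every $r_{jk}$ is $U$-Lipschitz. Fix an inertia parameter $\mu>(m-1)U$. The player's first action is arbitrary, and thereafter
$$\Pr(s_{t+1}=k\mid h_t)=\frac1\mu R_t(s_t,k)\qquad\text{for }k\ne s_t. \tag{2.1}$$
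Let $N_t:=tz_t$ be the array of counts, and let $n_t(j):=|N_t^j|$.

The opponents have *lag* $L$ if $b_t$ depends on the player's actions only through $s_1,\dots,s_{t-L}$. The ordinary repeated game has $L=1$. When $L=0$, the opponents move second in each period.

Call an arc $j\to k$ *available* if $u(k,b)>u(j,b)$ for some $b$. We assume throughout that $u$ is *irreducible*, meaning that the graph of available arcs is strongly connected. This fails only if $S$ splits into two nonempty parts such that every action in the first is always at least as good as every action in the second. In particular, dominated actions are allowed.

### 2.2. Balanced and Rooted Distributions

For a matrix $A$ on $S\times S$, the *surplus* at $k$ is
$$\partial A(k):=\sum_jA(j,k)-\sum_lA(k,l).$$

A *schedule* of length $p$ is a coordinatewise nondecreasing map $\gamma:[0,p]\to\mathbb R_+^B$ with $|\gamma(s)|=s$. It specifies an order in which the mass $\gamma(p)$ is accumulated. An *unbounded schedule* is defined in the same way on $[0,\infty)$.

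A *plan* consists of a schedule $\gamma_j$, of some length $p_j$, for each $j\in S$. Its *endpoint* is the array with rows $\gamma_j(p_j)$, and its *areas* are
$$A(j,k):=\int_0^{p_j}r_{jk}(\gamma_j(s))\,ds .$$
We write $A_\ell$ when the upper limits are $\ell_j$ instead of $p_j$. To *scale* a schedule by $\lambda>0$ is to replace it by $s\mapsto\lambda\gamma(s/\lambda)$. This multiplies its endpoint by $\lambda$ and its areas by $\lambda^2$.

**Definition.** A distribution $z\in\Delta(S\times B)$ is

- *balanced* if it is the endpoint of a plan with $\partial A=0$;
- *rooted* if there are $\rho\in S$ and $\varphi:S\setminus\{\rho\}\to S$ such that iterating $\varphi$ leads every action to $\rho$, and for every $j\neq\rho$ the arc $j\to\varphi(j)$ is available and $d_{j\varphi(j)}(z^j)\ge0$.

Let $\mathcal M$ be the set of distributions that are both balanced and rooted. It depends only on $u$.

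**Lemma 2.1.** *If a sequence of plans has endpoints in $\Delta(S\times B)$ converging to $z$, and surpluses converging to zero, then $z$ is balanced. The set of rooted distributions is closed, and $\mathcal M$ is compact.*

Proof: Extend each schedule to $[0,1]$ by keeping it constant after its end. These maps are 1-Lipschitz, so they converge uniformly along a subsequence. The limits are nondecreasing and satisfy $|\gamma_j(s)|=\min\{s,|z^j|\}$. They therefore form a plan with endpoint $z$, and the areas converge to its areas. The rooted distributions form a finite union of polytopes. ■

## 3. The Outcomes of Regret Matching

### 3.1. Introduction

The regrets from $j$ change only while $j$ is being played, and they alone determine how $j$ is left. Each action thus runs on its own clock. The clocks are linked by two facts. Every action is left as often as it is entered, up to one, and every past action other than the current one has been left for a last time. We show that these facts give rise to the two conditions defining $\mathcal M$, and that no further restriction holds for all $\mu$.

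### 3.2. Main Results of This Section

Put $\epsilon_t:=(2m+1)e^{-\sqrt t/2}$.

**Theorem 3.1.** *For every $\mu$ and every strategy of the opponents, with any lag $L\ge0$, we have $\operatorname{dist}(z_t,\mathcal M)\to0$ a.s. Moreover, for every $\varepsilon>0$, the bound $\Pr(\operatorname{dist}(z_t,\mathcal M)>\varepsilon)\le\epsilon_t$ holds from some time on that does not depend on the opponents' strategy.*

**Theorem 3.2.** *For every $\varepsilon>0$ there is $\eta=\eta(u,\varepsilon)>0$ such that the following hold whenever $L\le\eta\mu$.*

*(i) For all large $T$ and every $z\in\mathcal M$, the opponents have a pure strategy with lag $L$ under which $\Pr(|z_T-z|>\varepsilon)\le\epsilon_T$.*

*(ii) They have a pure strategy with lag $L$ under which, a.s., every point of $\mathcal M$ is within $\varepsilon$ of a limit point of $(z_t)$.*

*If $L=0$, then for every $\mu$ they have a pure strategy under which the set of limit points of $(z_t)$ is a.s. equal to $\mathcal M$.*

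Remarks:

(1) In the ordinary repeated game, $\mathcal M$ is thus the smallest closed set to which (2.1) guarantees convergence for all $\mu$. Since the strategies are pure, the opponents need no correlation device.

(2) Let $v$ be any payoff function of the opponents, and fix $L$. As $T\to\infty$, their optimal expected average payoff in the $T$-period game has upper limit at most $\max_{\mathcal M}v$. Its lower limit tends to this number as $\mu\to\infty$.

(3) Every plan with endpoint $z$ satisfies $r_{jk}(z^j)^2/(2U)\le A(j,k)\le U|z^j|^2/2$. Hence, for $z\in\mathcal M$ and $J\subset S$,
$$\sum_{j\in J,\,k\notin J}r_{jk}(z^j)^2\le U^2|J|\sum_{k\notin J}|z^k|^2 .$$
So no opponent can sustain a large regret toward a set of actions that is rarely played.

(4) Suppose that all players use regret matching and have irreducible payoffs. By [HM] and Theorem 3.1, every limit point is a.s. a correlated equilibrium in which each player's binding incentive constraints contain a spanning tree of his actions.

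### 3.3. Proof of Theorem 3.1

#### 3.3.1. Lemma

Let $\sigma_t$ be the number of $\tau<t$ with $s_{\tau+1}\ne s_\tau$, and let
$$F_t(j,k):=\sum_{\tau\le t:\ s_\tau=j}r_{jk}(N_\tau^j).$$
Let $\Omega_t$ be the event that each of these $\sigma_t$ switches was made along a positive regret, and that
$$\max_k|\partial F_t(k)|\le2\mu t^{7/4},\qquad \sigma_t\le mUt/\mu+t^{3/4}. \tag{3.1}$$

**Lemma 3.3.** *Whatever the opponents do, $\Pr(\Omega_t)\ge1-\epsilon_t$. In particular, a.s. $\Omega_t$ holds for all large $t$.*

Proof: A switch along a zero regret has probability zero. Fix $k$ and let $I_\tau:=1_{\{s_\tau=k\}}$. By (2.1),
$$\partial F_\tau(k)-\partial F_{\tau-1}(k)=\mu\tau\,\mathrm E[I_{\tau+1}-I_\tau\mid h_\tau].$$
Therefore
$$\frac{\partial F_t(k)}\mu=\sum_{\tau\le t}\tau(I_{\tau+1}-I_\tau)-\sum_{\tau\le t}\tau\big(I_{\tau+1}-\mathrm E[I_{\tau+1}\mid h_\tau]\big).$$
The first sum equals $tI_{t+1}-n_t(k)\in[-t,t]$. The second has $t$ martingale differences, each bounded by $t$. By Azuma's inequality, its absolute value exceeds $t^{7/4}$ with probability at most $2e^{-\sqrt t/2}$.

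The conditional probability of a switch is at most $mU/\mu$. By the same inequality, the bound on $\sigma_t$ fails with probability at most $e^{-\sqrt t/2}$. The union bound and the Borel–Cantelli lemma complete the proof. ■

#### 3.3.2. Proof of the Theorem

Consider a history in $\Omega_t$.

- *Step A1: $z_t$ is rooted.*

Take $\rho:=s_t$. If $j\ne\rho$ was last played in period $\tau$, put $\varphi(j):=s_{\tau+1}$. Since $N_t^j=N_\tau^j$, we have $d_{j\varphi(j)}(z_t^j)>0$, and so the arc is available. The time of last play increases along $\varphi$, so $\varphi$ leads to $\rho$.

If $j$ was never played, then $z_t^j=0$. Let $\varphi(j)$ be the first step of a shortest available path from $j$ to an action that was played. □

- *Step A2: $z_t$ is the endpoint of a plan with $\max_k|\partial A(k)|\le2\mu t^{-1/4}+2mU/t$.*

Let $\gamma_j$ be the polygonal path through the successive values of $N_\tau^j/t$, $0\le\tau\le t$. It has at most $t$ segments, each of length $1/t$. Hence $|A(j,k)-F_t(j,k)/t^2|\le U/t$, and (3.1) gives the bound. □

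Now take any sequence of times $t\to\infty$ and any histories in $\Omega_t$. By the two steps and Lemma 2.1, all limit points of their empirical distributions lie in $\mathcal M$. Thus for large $t$ every history in $\Omega_t$ has $\operatorname{dist}(z_t,\mathcal M)\le\varepsilon$. Apply Lemma 3.3. ■

### 3.4. Proof of Theorem 3.2

#### 3.4.1. Lemma

Let unbounded schedules $(\gamma_j)_{j\in S}$ be given. For each $j$ choose a word $w_j(1),w_j(2),\dots$ in $B$ such that the vector $W_j(n)$ counting its first $n$ letters satisfies
$$|W_j(n)-\gamma_j(n)|\le2|B|. \tag{3.2}$$
To do so, let $w_j(n)$ be any $b$ with $W_j(n-1)(b)<\gamma_j(n)(b)$. The coordinates of $W_j(n)-\gamma_j(n)$ then stay below 1 and add up to 0, which gives (3.2).

Put $\hat b_\tau:=w_{s_\tau}(n_\tau(s_\tau))$. We say that the opponents *follow* the schedules after period $t_0$ if $b_\tau=\hat b_{\tau-L}$ for all $\tau>\max\{t_0,L\}$. This rule has lag $L$. Define
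$$e_t:=\frac{2mUL}\mu+2Lt^{-1/4}+\frac{2m|B|+2t_0+2L+1}{t}.$$

**Lemma 3.4.** *If the opponents follow the schedules after period $t_0$ and up to period $t$, then on $\Omega_t$*

*(a) $\sum_j|N_t^j-\gamma_j(n_t(j))|\le e_t\,t$;*

*(b) $\max_k|\partial A_{n_t}(k)|\le(2mUe_t+2\mu t^{-1/4})\,t^2$.*

Proof: For $t'\le t$, compare the lists $(s_\tau,b_\tau)_{\tau\le t'}$ and $(s_\tau,\hat b_\tau)_{\tau\le t'}$. Entry $\tau$ of the first equals entry $\tau-L$ of the second, unless $\tau\le t_0+L$ or $s_\tau\ne s_{\tau-L}$. There are at most $t_0+L+L\sigma_t$ exceptions, so the two arrays of counts differ by at most twice this number. Row $j$ of the second array is $W_j(n_{t'}(j))$. By (3.1) and (3.2),
$$\sum_j|N_{t'}^j-\gamma_j(n_{t'}(j))|\le e_tt-1\qquad\text{for all }t'\le t.$$
This proves (a). It also shows that the $n$th term of $F_t(j,k)$ is within $Ue_tt$ of $\int_{n-1}^nr_{jk}(\gamma_j(s))\,ds$. Hence $|F_t(j,k)-A_{n_t}(j,k)|\le Ue_tt^2$, and (b) follows from (3.1). ■

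#### 3.4.2. Steps of the Proof

Fix $z\in\mathcal M$, together with a plan $(\gamma_j)$ that has endpoint $z$ and $\partial A=0$, and with $\rho$ and $\varphi$ as in the definition. Simply following this plan is not enough, because the player may reach $\rho$ and stay there while other schedules are unfinished. We first perturb the plan so as to exclude this.

- *Step B1: For every $j$ and $\delta>0$, the schedule $\gamma_j$ can be replaced by one whose endpoint is within $\delta$ of $z^j$ and whose areas satisfy $A(j,k)<A'(j,k)\le A(j,k)+\delta$ for every available arc $j\to k$.*

Proof: There is a schedule whose areas are positive on all available arcs from $j$. Indeed, take these arcs in turn, and for each one add mass on a $b$ with $u(k,b)>u(j,b)$ until $d_{jk}$ is positive.

Use this schedule scaled by $\beta$, and continue with the increments of $\gamma_j$ scaled by $1+\theta$. All available arcs from $j$ now have positive area. As $\beta\to0$, the endpoint tends to $(1+\theta)z^j$ and the areas tend to $(1+\theta)^2A(j,k)$. Choose first $\theta>0$ and then $\beta>0$ small enough. □

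Unavailable arcs have area zero under every schedule.

- *Step B2: For every $\delta\in(0,1)$ there is a plan $(\gamma'_j)$, with lengths $p'_j$ and areas $A'$, such that $|\gamma_j'(p_j')-z^j|\le\delta$ for all $j$, and $0<\partial A'(k)\le\delta$ for all $k\ne\rho$.*

Proof: By irreducibility we can order $S$, beginning with $\rho$, so that every later action receives an available arc from an earlier one. Apply Step B1 to the actions in this order, with tolerances at most $\delta/m$.

A replacement at $j$ lowers no surplus except that at $j$, and it strictly raises the surplus at every $k$ for which $j\to k$ is available. Hence, when the turn of an action other than $\rho$ comes, its surplus is already positive. Choose its tolerance so small that the surplus stays positive. No surplus rises by more than $\delta$ in total. □

Put $\zeta:=\min_{k\ne\rho}\partial A'(k)\in(0,\delta]$. For $j\ne\rho$ choose $b^j$ with $u(\varphi(j),b^j)>u(j,b^j)$, and make $\gamma'_j$ unbounded by adding mass only on $b^j$ after $p_j'$. Extend $\gamma'_\rho$ arbitrarily.

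- *Step B3: Given $\varepsilon>0$, the following holds if $\delta$ is small enough. Every $\ell\in\Delta(S)$ with $\max_k|\partial A'_\ell(k)|<\zeta$ satisfies $\sum_j|\gamma'_j(\ell_j)-z^j|\le\varepsilon/4$.*

Proof: Let $G:=A'_\ell-A'$. Row $j$ of $G$ is nonnegative if $\ell_j\ge p'_j$, and nonpositive otherwise. Moreover,
$$-2\delta\le\partial G(k)<0\qquad\text{for }k\ne\rho, \tag{3.3}$$
and for every $J\subset S$,
$$\sum_{k\in J}\partial G(k)=\sum_{j\notin J,\,k\in J}G(j,k)-\sum_{j\in J,\,k\notin J}G(j,k). \tag{3.4}$$

*Case 1: $\ell_\rho\ge p'_\rho$.* The set $J:=\{j:\ell_j<p'_j\}$ does not contain $\rho$, and the right side of (3.4) is nonnegative for it. By (3.3), $J$ is empty. Hence $|\ell-p'|=1-\sum_jp'_j\le m\delta$.

*Case 2: $\ell_\rho<p'_\rho$.* Let $x_j:=[\ell_j-p'_j]_+$, and order these numbers as $x_{(1)}\ge\dots\ge x_{(m)}=0$. Writing $\mathbf 1_b$ for the unit vector at $b$, define
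$$\chi(x):=\min_{j\ne\rho}\int_0^xr_{j\varphi(j)}(z^j+s\mathbf 1_{b^j})\,ds .$$
This function does not depend on $\delta$. It is continuous and vanishes at 0, and it is strictly increasing because $d_{j\varphi(j)}(z^j)\ge0$.

Suppose that $x_{(a)}>0$, and let $J$ consist of $a$ actions with the largest $x_j$. Since $\rho\notin J$, some $j\in J$ has $\varphi(j)\notin J$. For this $j$,
$$G(j,\varphi(j))\ge\chi(x_{(a)})-U\delta .$$
The rows of $G$ in $J$ are nonnegative. Also $G(l,k)\le Ux_l$ for all $l,k$, because $\ell_l\le1$. Thus (3.3) and (3.4) give
$$\chi(x_{(a)})\le m^2Ux_{(a+1)}+(2m+U)\delta .$$
This inequality is trivially true when $x_{(a)}=0$. By downward induction on $a$ we get $x_{(1)}\le\omega(\delta)$, where $\omega$ depends only on $\chi,m,U$ and $\omega(\delta)\to0$ as $\delta\to0$. Hence $|\ell-p'|\le2m\omega(\delta)+m\delta$.

In both cases $\sum_j|\gamma'_j(\ell_j)-z^j|\le|\ell-p'|+m\delta$, which proves the claim. □

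- *Step B4: There is $\eta_z>0$ such that the following holds for $L\le\eta_z\mu$ and large $T$. If the opponents follow the schedules $\gamma'_j$, scaled by $T$, after some period $t_0\le\sqrt T$, then $|z_T-z|\le\varepsilon/2$ on $\Omega_T$.*

Proof: Fix $\delta$ as in Step B3. Choose $\eta_z$ with $4m^2U^2\eta_z<\zeta$ and $2mU\eta_z<\varepsilon/4$. We have $e_T=2mUL/\mu+o(1)$. By Lemma 3.4(b), Step B3 applies to $\ell:=n_T/T$ for large $T$. Lemma 3.4(a) then gives the result. □

- *Step B5: Conclusion.*

Take a finite $\varepsilon/2$-net in $\mathcal M$, and let $\eta$ be the least $\eta_z$ over its points. Step B4 and Lemma 3.3 give (i).

For (ii), choose horizons $T_n\to\infty$ with $T_{n+1}\ge T_n^2$. During $(T_n,T_{n+1}]$ use the rule of Step B4 with horizon $T_{n+1}$, and let every point of the net be the target infinitely often. By Lemma 3.3, a.s. all but finitely many targets are met within $\varepsilon/2$.

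If $L=0$, the condition $L\le\eta_z\mu$ holds for every $z$ and $\varepsilon$. Let the targets run through a countable dense subset of $\mathcal M$, each infinitely often. Let the tolerances tend to zero, and let the horizons grow fast enough. Every point of $\mathcal M$ is then a.s. a limit point, and by Theorem 3.1 there are no others. ■

### 3.5. Examples

Let $S=\{1,2\}$. For a distribution $z$ write $D_1:=d_{12}(z^1)$, $D_2:=d_{21}(z^2)$ and $R_j:=[D_j]_+$.

Among the schedules ending at $z^j$, the regret toward the other action $k$ is pointwise largest when the elements of $B$ are used in decreasing order of $u(k,b)-u(j,b)$. It is pointwise smallest when they are used in increasing order. The schedules ending at $z^j$ form a convex set, so their areas fill the interval between these two extremes. Hence $z\in\mathcal M$ if and only if the intervals of the two rows meet and $\max\{D_1,D_2\}\ge0$.

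**Example 3.5.** Take the game of Cahn's counterexample: $B=\{1,2\}$, and $u(j,b)$ is 1 if $j=b$ and 0 otherwise. The interval of row 1 is $[R_1^2/2,\ z(1,2)^2-R_1^2/2]$, and row 2 is symmetric. Thus $\mathcal M$ is given by
$$R_1^2+R_2^2\le2\min\{z(1,2),z(2,1)\}^2,\qquad\max\{D_1,D_2\}\ge0 .$$
It contains the unit masses at $(1,1)$ and $(2,2)$, but not their midpoint.

**Example 3.6.** Action 1 always pays 0. Action 2 pays $g>0$ or $-c<0$, as the opponent chooses. Suppose that the player loses $x>0$ at some $z\in\mathcal M$, so that $D_2=x$. Then $p_2\ge x/c$ and
$$\frac{x^2}{2c}\le A(2,1)=A(1,2)\le\frac{gp_1^2}2 .$$
Since $p_1+p_2=1$,
$$x\le\frac{c\sqrt g}{\sqrt g+\sqrt c}.$$
Equality holds when $p_1:p_2=\sqrt c:\sqrt g$ and action 2 is good exactly when it is not played. For $g=1$ and $c=100$, a player who could have secured 0 can be made to lose almost $100/11$ per period when $\mu$ is large, and in the long run no more than that.

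- We have not determined the attainable set exactly for $L\ge1$ and a fixed $\mu$. There Theorem 3.2 is only an approximation.
- It would also be interesting to know how hard it is to maximize a linear function over $\mathcal M$ when $m$ is large.

## 4. Patient Opponents

### 4.1. Introduction

The opponents of Theorem 3.2 aim at particular dates. Suppose instead that they have a payoff function $v$ and want $\liminf_tv(z_t)$ to be large. We identify the best they can do with convergent play when $L/\mu$ is small, and ask whether they can do better.

### 4.2. Main Results of This Section

Call $z$ *steady* if the matrix $\big(|z^j|\,r_{jk}(z^j)\big)_{j,k}$ has zero surplus. This says that the player's marginal is invariant under the transition probabilities generated by the regrets at $z$. The steady distributions form a nonempty compact set. Let $V$ be the maximum of $v$ on it.

**Proposition 4.1.** *(i) Almost surely, if $z_t$ converges then its limit is steady.*

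*(ii) Let $y_j\in\Delta(B)$ for $j\in S$, and suppose that the transition rates $r_{jk}(y_j)$ have a unique invariant distribution $\nu$. Define $\bar z$ by*
$$\bar z^j:=\frac{\sqrt{\nu_j}}{\sum_k\sqrt{\nu_k}}\;y_j .$$
*If the opponents follow the schedules $\gamma_j(s)=sy_j$, then $\limsup_t|z_t-\bar z|\le C\sqrt{L/\mu}$ a.s., where $C$ depends only on $u$ and $(y_j)$.*

**Theorem 4.2.** *(i) For every $\varepsilon>0$, if $L/\mu$ is small enough then the opponents can ensure $\liminf_tv(z_t)\ge V-\varepsilon$ a.s.*

*(ii) If $m=2$, then $\liminf_tv(z_t)\le V$ a.s., for every $\mu$ and every strategy of the opponents.*

*(iii) There are a game with $m=3$ and a constant $c>0$ such that, whenever $L/\mu$ is small enough, a pure strategy ensures $\liminf_tv(z_t)\ge V+c$ a.s.*

### 4.3. Proof of Proposition 4.1

(i) Suppose that $z_t\to z$. Then
$$\sum_{\tau\le t}\tau1_{\{s_\tau=j\}}=tn_t(j)-\sum_{\tau<t}n_\tau(j)=|z^j|\,t^2/2+o(t^2).$$
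Hence $F_t(j,k)/t^2\to|z^j|\,r_{jk}(z^j)/2$. Apply Lemma 3.3.

(ii) We may assume $L\le\mu$. Here $A_\ell(j,k)=\ell_j^2r_{jk}(y_j)/2$. The linear map sending $x\in\mathbb R^S$ to the surplus of $(x_jr_{jk}(y_j))_{j,k}$ has kernel $\mathbb R\nu$.

Let $z$ be a limit point of $(z_t)$, with marginal $p$. By Lemma 3.4(b), $p_j^2=\lambda\nu_j+O(L/\mu)$ for some $\lambda\ge0$. Thus $p_j=\sqrt{\lambda\nu_j}+O(\sqrt{L/\mu})$. The equation $\sum_jp_j=1$ determines $\sqrt\lambda$ up to the same error. Finally, Lemma 3.4(a) gives $z^j=p_jy_j+O(L/\mu)$. ■

### 4.4. Proof of Theorem 4.2(i) and (ii)

(i) The marginal of a steady $z$ is invariant, so its support is a union of closed communicating classes of the graph of positive regrets. The normalized restriction of $z$ to each class is steady, and $z$ is a convex combination of these restrictions. Hence $V$ is attained at a steady $z$ whose marginal $p$ is supported on a single class $J$.

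For $j\in J$ let $y_j:=z^j/p_j$. For $j\notin J$ choose $y_j$ with a positive regret along the first arc of a shortest available path to $J$. The rates $r_{jk}(y_j)$ then have $J$ as their only closed class, and their invariant distribution is proportional to $(p_j^2)_j$. Proposition 4.1(ii) applies with $\bar z=z$.

(ii) We show that $(z_t)$ has a steady limit point whenever $\Omega_t$ holds for all large $t$. Let $p_t:=n_t(1)/t$ and
$$\psi_t:=p_tR_t(1,2)-(1-p_t)R_t(2,1).$$
Note that $\psi_{t+1}-\psi_t\to0$. If no limit point is steady, we may therefore assume, renaming the actions if necessary, that $\psi_t\ge\delta>0$ for all large $t$.

Put $\theta:=\delta/(4U)$ and $t':=\lceil(1+\theta)t\rceil$. Let $q$ be the frequency of action 1 in $(t,t']$. Over this interval $F(1,2)-F(2,1)$ changes by
$$(t'-t)\,t\,[qR_t(1,2)-(1-q)R_t(2,1)],$$
up to an error of at most $U(t'-t)^2$. By (3.1) the change is $o(t^2)$. The bracket is therefore at most $U\theta+o(1)\le\delta/2$. Subtracting it from $\psi_t$ gives
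$$(p_t-q)\,[R_t(1,2)+R_t(2,1)]\ge\delta/2 .$$
Since $R_t(1,2)+R_t(2,1)\le U$, it follows that
$$p_{t'}\le p_t-\frac{\theta}{1+\theta}\cdot\frac\delta{2U}\qquad\text{for all large }t.$$
Iterating this inequality contradicts $p_t\ge0$. ■

### 4.5. Counterexample

We now prove Theorem 4.2(iii). Let $S=\{0,+,-\}$. The opponent has actions $b_+$ and $b_-$, and an action $b_a$ for each $a$ in a finite set $\mathcal A\subset(0,\infty)$. The payoffs $(u,v)$ are as follows, where $\mathcal A$ and the penalty $P$ will be chosen below.
$$\begin{array}{c|c|c|c|} & b_+ & b_- & b_a\\ \hline 0 & 0,\,-1 & 0,\,-1 & a,\,-P\\ \hline + & 1,\,-P & -1,\,-P & 0,\,\sqrt a\\ \hline - & -1,\,-P & 1,\,-P & 0,\,\sqrt a\\ \hline\end{array}$$
This $u$ is irreducible. The opponent will exploit the actions $+$ and $-$ alternately, letting the regret of one fade while he uses the other.

- *Step C1: For every $\mathcal A$, $\limsup_{P\to\infty}V\le0$.*

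Proof: Otherwise, along a sequence $P\to\infty$, the maximizers put mass $O(1/P)$ on the penalized cells. A limit point $z$ of them is steady, avoids these cells, and has $v(z)>0$.

Let $p$ and $R$ be the marginal and the regrets of $z$. The regrets between $+$ and $-$ are zero. By the Cauchy–Schwarz inequality and steadiness,
$$\sum_az(\pm,b_a)\sqrt a\le\sqrt{p_\pm R(\pm,0)}=\sqrt{p_0R(0,\pm)} .$$
One of $R(0,+)$ and $R(0,-)$ is zero, and the other is at most $p_0$. Hence $v(z)\le p_0-p_0=0$, a contradiction. □

Fix a large $q$ and let $q':=(q+1)/2$. Define $\xi$ and $\kappa$ on $(0,\infty)$ by
$$\xi(s):=\min\{s-1,q-s\}\ \text{ on }[1,q],\qquad\xi(qs)=-q\,\xi(s),$$
$$\kappa:=16/9\ \text{ on }[1,q'),\qquad\kappa:=\kappa_1\ \text{ on }[q',q),\qquad\kappa(qs)=\kappa(s).$$
The constant $\kappa_1$ is determined by
$$\int_1^q\kappa(s)\,\xi(s)\,s^{-2}\,ds=2\ln q. \tag{4.1}$$
Since $\xi(s)\le s$, the integral of $\xi(s)s^{-2}$ is at most $\ln q$ over $[1,q']$, and at most $\ln2$ over $[q',q]$. Hence $\kappa_1\ge\frac29\ln q$. Put
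$$H(s):=\int_0^s\sqrt{\kappa(x)}\,\frac{|\xi(x)|}x\,dx .$$

- *Step C2: If $q$ is large enough, then $H(s)\ge7s/6$ for all $s$.*

Proof: We have $H(qs)=qH(s)$, so it suffices to consider $s\in[1,q]$. For large $q$,
$$H(1)=\frac{H(q)}q\ge\sqrt{\kappa_1}\,\frac{(q-1)^2}{8q^2}\ge3 .$$
On $[1,q']$ this gives $H(s)\ge3+\frac43(s-1-\ln s)\ge\frac76s$. Indeed, the difference between the last two expressions is least at $s=8$, where it equals $3-\frac43\ln8>0$. On $[q',q]$ the function $H$ is concave, and the inequality holds at both ends. □

- *Step C3: Construction of the schedules.*

Let $\gamma_0(s)$ put mass $(s\pm\xi(s))/2$ on $b_\pm$. This is a schedule, since $\xi$ has slopes $\pm1$. Its regrets toward $\pm$ are $\xi_\pm:=[\pm\xi]_+$. Define
$$Y_\pm(s):=\exp\int_1^s\frac{\kappa(x)\xi_\pm(x)}{x^2}\,dx,\qquad\theta_\pm(s):=\int_0^s\frac{\xi_\pm(x)}{Y_\pm(x)}\,dx,\qquad a_\pm(s):=\frac{\kappa(s)Y_\pm(s)^2}{s^2}.$$
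By (4.1), $Y_\pm(q^2s)=q^2Y_\pm(s)$. Hence $Y_\pm(s)/s$, $\theta_\pm(s)/s$ and $a_\pm(s)$ all lie between positive constants.

Let $\mathcal A$ be a grid in a compact interval of $(0,\infty)$ that contains the values of $a_\pm$, endpoints included. Let $y_\pm(s)$ be the mixture of the actions $b_a$ at two adjacent grid points under which $a$ has mean $a_\pm(s)$. Take the grid so fine that $\sqrt a$ has mean at least $\frac{13}{14}\sqrt{a_\pm(s)}$. Define unbounded schedules $\gamma_\pm$ by
$$\gamma_\pm(\theta_\pm(s)):=\int_0^sy_\pm(x)\,\theta'_\pm(x)\,dx .$$

Since $a_\pm\theta_\pm'=Y_\pm'$ and $Y_\pm(0+)=0$, the regret from $\pm$ to $0$ at this point of the schedule is $Y_\pm(s)$. Since $Y_\pm\theta'_\pm=\xi_\pm$, the area of $\gamma_\pm$ toward $0$ up to $\theta_\pm(s)$ equals the area of $\gamma_0$ toward $\pm$ up to $s$.

Finally, $\sqrt{a_\pm(x)}\,\theta_\pm'(x)=\sqrt{\kappa(x)}\,\xi_\pm(x)/x$. So the array with rows $\gamma_0(s)$, $\gamma_+(\theta_+(s))$ and $\gamma_-(\theta_-(s))$ gives the opponent a total payoff of at least
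$$\tfrac{13}{14}H(s)-s\ge s/12. \tag{4.2}$$

- *Step C4: Conclusion.*

Let the opponent follow these schedules from the start. Work on $\Omega_t$, and put $s:=n_t(0)$ and $\hat e:=e_t+\mu t^{-1/4}$. The areas between $+$ and $-$ are zero. By Lemma 3.4(b) and Step C3, the areas of $\gamma_\pm$ up to $n_t(\pm)$ and up to $\theta_\pm(s)$ therefore differ by $O(\hat e\,t^2)$. The regret at length $x$ along $\gamma_\pm$ is at least $x\min\mathcal A$, so
$$|n_t(\pm)-\theta_\pm(s)|=O(t\sqrt{\hat e}).$$
Now $t=s+n_t(+)+n_t(-)$ and $\theta_\pm(s)=O(s)$. Hence there is $c>0$, independent of $P$, such that $s\ge36ct$ whenever $\hat e$ is small. By (4.2) and Lemma 3.4(a),
$$v(z_t)\ge3c-C_P\sqrt{\hat e},$$
where $C_P$ depends only on the game.

By Step C1, choose $P$ so that $V\le c$. Since $\hat e\to2mUL/\mu$, we obtain $\liminf_tv(z_t)\ge2c\ge V+c$ a.s. whenever $L/\mu$ is small enough. ■

## 5. Other Regret-Based Procedures

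Building on Hart and Mas-Colell [2001], Cahn [2004, Section 4] replaces the regrets in (2.1) by a function $\Lambda$ of the signed regret matrix $x$. Suppose that $\Lambda\ge0$ is Lipschitz on bounded sets and positively homogeneous of degree $\alpha\ge1$. Suppose also that $\Lambda(x)(j,k)$ depends only on row $j$ of $x$, and is positive exactly when $x(j,k)>0$. The procedures of the weighted $l_{\alpha+1}$-potentials, $\Lambda(x)(j,k)=c_{jk}[x(j,k)]_+^\alpha$ with $c_{jk}>0$, are of this kind.

Let $r_{jk}(y)$ now be the $(j,k)$ coordinate of $\Lambda$ evaluated at the row $(d_{jl}(y))_l$. Let $U$ be a Lipschitz constant of these functions on $\{|y|\le3\}$. Define $\mathcal M_\Lambda$ as in Section 2.2, using these functions in the areas.

**Proposition 5.1.** *Theorems 3.1 and 3.2 hold for this procedure, with $\mathcal M_\Lambda$ in place of $\mathcal M$.*

Proof: Only the exponents change. In Lemma 3.3 use the weights $\tau^\alpha$ instead of $\tau$. Summation by parts bounds the first sum by $t^\alpha$, and the first bound in (3.1) becomes $2\mu t^{\alpha+3/4}$.

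The function $r_{jk}$ is $Ut^{\alpha-1}$-Lipschitz on $\{|y|\le t\}$. Hence Step A2 and Lemma 3.4(b) hold with $t^{\alpha+1}$ in place of $t^2$. Scaling by $\lambda$ multiplies areas by $\lambda^{\alpha+1}$, which is all that Steps B1 and B4 require.

The remaining steps use only the Lipschitz bound and the fact that $r_{jk}>0$ exactly when $d_{jk}>0$. ■

In the game of Example 3.5, with $\Lambda=[x]_+^\alpha$, the balance condition becomes
$$\left(\frac{R_1^{\alpha+1}+R_2^{\alpha+1}}2\right)^{1/(\alpha+1)}\le\min\{z(1,2),z(2,1)\}.$$
Cahn's theorem gives all these procedures the same guarantee against unsophisticated opponents. Against sophisticated opponents their guarantees differ, and in this game a larger $\alpha$ leaves a smaller set of outcomes.
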